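# Scheduling Rooted-Tree Coflow Jobs: Nearly Logarithmic Hardness under ETH and a Nearly Matching Quasi-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communication stages (*coflows*) of a data-parallel job often depend on one another as a rooted tree. The method of Shafiee and Ghaderi schedules path-shaped jobs on $m$ servers within a factor $O(\log m/\log\log m)$ of the optimum, but it loses more on trees. We show that the ratio for paths cannot be attained for trees unless NP has quasi-polynomial algorithms. Under the Exponential Time Hypothesis (ETH), no quasi-polynomial algorithm approximates the completion time of even one rooted-tree job within $c\log m/(\log\log\log m)^3$, for some constant $c>0$. We also give a randomized quasi-polynomial algorithm with expected ratio $O(\log m/\log\log\log m)$ for rooted-tree jobs, for both makespan and total weighted completion time. Unconditionally, the worst gap between the optimum for trees and the load and critical-path bounds is $\Theta(\log m)$. The hardness rests on a new reduction to graph coloring, in which every dense vertex set of a negative instance contains a clique almost as large as the number of colors of a positive instance.

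## I. Introduction

A job in a data center alternates between computing and moving data. The flows of one communication stage form a *coflow* [2], and a stage can begin only after the stages it depends on have finished. Aggregation and dissemination give dependency graphs that are rooted trees.

Shafiee and Ghaderi [1] schedule such jobs on an $m\times m$ switch. Let $\mu$ be the largest number of coflows in a job, and put $g(m)=\log m/\log\log m$. Their ratios are $O(\mu g(m))$ for general acyclic graphs, $O(\sqrt\mu\,g(m\mu))$ for one rooted tree, and $O(\sqrt\mu\,g(m)g(m\mu))$ for several. For path jobs their method gives $O(g(m))$ [1, Lemma 1 and Sec. VIII]. They leave the improvement of these ratios open.

A natural goal is to make trees no more expensive than paths. We show that, under standard assumptions, this is impossible. We also locate the best ratio for trees up to a power of $\log\log\log m$.

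### A. Related Work

For multi-stage jobs, Tian et al. [3] obtain ratio $O(m)$, and Chen [4] obtains a ratio linear in the height of the dependency graph. Kumar et al. [5] give polylogarithmic ratios for machine scheduling with tree-like precedence, by cutting trees into chains and delaying them at random. Our algorithm combines that idea with the merging step of [1]. Its new feature is to use pieces wider than chains and to schedule them almost optimally.

On the negative side, total weighted completion time is NP-hard to approximate within $2-\epsilon$ even without dependencies [6]. The closest result we know is due to Guruswami, Ren and Tang [7]. They prove $(\log n)^{\gamma}$-hardness, for some $\gamma>0$, for unit tasks with prescribed machines, unless NP has quasi-polynomial algorithms. Their instances can be read as path jobs of coflows, and like them we encode colors as delays. Coloring also underlies the hardness of nonpreemptive job shops [8]. Gaps to load plus critical path are known for distributed algorithms [9] and multicasts [10].

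Monochromatic cliques were used for vector scheduling by Chekuri and Khanna [11] and by Sandeep [12], who amplifies them with graph products. That application does not need the number of colors to be close to the clique size. Ours does. To achieve this we borrow several ideas:

- the direct sum of games of Chan [13], applied to coloring by Huang [14];
- low-degree long codes [15], [16] and decoding by rank [17];
- level-$d$ inequalities for global functions [18];
- the peeling of a family into spread parts [19].

### B. Main Contributions

1. **Hardness.** For one rooted-tree job with unit flows and $\mu\le m$, ETH rules out ratio $c\log m/(\log\log\log m)^3$ in quasi-polynomial time. Ratio $O(g(m))$ is ruled out unless NP has quasi-polynomial algorithms (Theorem 2). Under either assumption, the factor $\sqrt\mu$ in the single-tree bound of [1] cannot be replaced by a constant.
2. **Algorithms.** For any set of rooted-tree jobs and both objectives, we obtain expected ratio $O(\log m)$ in polynomial time and $O(\log m/\log\log\log m)$ in quasi-polynomial time (Theorem 3).
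3. **A tight example.** The optimum for a binary tree can exceed load plus critical path by a factor $\Omega(\log m)$, and no rooted tree is asymptotically worse (Theorem 4).
4. **Coloring.** We reduce 3SAT to distinguishing $k^{1+o(1)}$-colorable graphs from graphs in which every $k^{-2}$ fraction of the vertices contains a $k$-clique. The reduction takes time $N^{k^{o(1)}}$ on formulas of size $N$ (Theorem 1).

## II. Model and Problem Statement

*Network Model:* There are $m$ senders and $m$ receivers, together called *ports*. Slot $s$ is the time interval $(s-1,s]$. The packets sent in a slot must form a matching.

*Job Model:* A coflow is a nonzero $m\times m$ matrix of packet counts. A job is a set of at most $\mu$ coflows with a partial order. If $c\prec c'$, no packet of $c'$ may be sent before the completion time $C_c$ of $c$. In a *rooted-tree job*, the order is given by a tree whose edges all point away from the root (fan-out) or all point toward it (fan-in).

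*Optimization Objective:* A job $j$ completes at time $C_j=\max_{c\in j}C_c$. We minimize the makespan $\max_jC_j$ or the weighted sum $\sum_jw_jC_j$. For the latter we allow release times $\rho_j$. For a single job released at time zero, the two objectives coincide.

Schedules are lists of matchings with durations. Logarithms are to base 2, and $m$ is assumed large.

## III. Definitions and Preliminaries

### A. Definitions

**Definition 1 (Load and Critical Path).** The *aggregate size* of a set of coflows is the largest number of their packets that use one port. It is $\Delta_j$ for job $j$ and $\Delta$ for all jobs together. Giving each coflow its own aggregate size as length, $T_j$ is the length of a longest path in job $j$, and $T=\max_jT_j$.

Both $\Delta$ and $T$ are at most the optimal makespan $\mathrm{OPT}$.

**Definition 2 (Private and Shared Servers).** A coflow *has a packet on server $i$* if it has a unit flow from sender $i$ to receiver $i$. A server is *private* if only one coflow uses it, and *shared* if several do.

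The *density* of a subset of a finite set is the fraction of elements it contains. Reversing time exchanges fan-in and fan-out trees and preserves the makespan, so our examples apply to both.

### B. Known Results

**Fact 1 (Birkhoff–von Neumann; see [1, Sec. III]).** Flows of aggregate size $d$ without precedence constraints can be scheduled in $d$ slots, in polynomial time.

Consider a formula with three distinct variables in each clause. In its *$n$-fold game*, a referee draws $n$ independent uniform clauses $u$ and a uniform variable from each, forming a tuple $v$. One prover sees $u$ and names one of the seven satisfying assignments for each position. The other sees $v$ and names a bit for each position. They win if they agree in every position.

**Fact 2 ([20], [21]).** A 3SAT instance can be converted in polynomial time into such a formula, so that satisfiable instances remain satisfiable and, for unsatisfiable ones, the $n$-fold game has value $2^{-\Omega(n)}$.

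**Fact 3 (Khot [22], in the form used in [8]).** For every large constant $q_0$ there is a constant $\Delta_0$ such that the following is NP-hard for graphs of degree at most $\Delta_0$: distinguish $q_0$-colorable graphs from graphs with no independent set of density $q_0^{-(\log q_0)/25}$.

## IV. Hardness of Scheduling a Single Rooted Tree Job

### A. Two Coloring Problems

Let $\varphi$ be a 3SAT instance of large size $N$. We derive two graphs from it. The first has very few colors relative to its cliques.

**Theorem 1.** There is a function $\lambda=\lambda(t)=2^{O(\log^3t)}$ with the following property. Given $\varphi$ and a large integer $t$, one can construct in time $N^{O(\lambda)}$ a graph $G$ with at most $N^\lambda$ vertices and an integer $k\in[2^{t/3},2^{t/2}]$ such that:

- if $\varphi$ is satisfiable, $G$ is $\lambda k$-colorable;
- otherwise, every vertex set of density at least $2^{-t}$ contains a $k$-clique.

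The second may use more colors, but its cliques come from a short list.

**Lemma 1.** Given $\varphi$ and a power of two $x\ge\log^2N$, one can construct in time $x^{O(x)}$ a graph $H$ with at most $2^x$ vertices, an integer $q$ with $x\le q\le x^{O(1)}$, and a list $\mathcal Q$ of at most $x^{O(x)}$ cliques of size $x$ such that:

- if $\varphi$ is satisfiable, $H$ is $q$-colorable;
- otherwise, every vertex set of density at least $q^{-3}$ contains a member of $\mathcal Q$.

Theorem 1 is proved in the Appendix and Lemma 1 in Section VII-A.

### B. The Job

Let $x$ be the least power of two that is at least $\lambda\log^2N$. Take $G,k,H,q,\mathcal Q$ as above, and put
$$L=xq,\qquad K=kx .$$

*The tree.* A *segment* is a path of $L$ coflows. There is a segment $(v,y)$ for every $v\in V(G)$ and every word $y$ over $V(H)$ of length $1,\dots,k$. Its coflows are $(v,y,1),\dots,(v,y,L)$. Segments with one-letter words follow a common root coflow. For a letter $u$, segment $(v,yu)$ follows the last coflow of $(v,y)$.

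*The servers.* Every coflow has a packet on a private server. There is also one shared server for each choice of

- a word $y$ of length $0,\dots,k-1$ and a position $i\le L$,
- a $k$-clique $\{v_1,\dots,v_k\}$ of $G$, and
- cliques $Q_1,\dots,Q_k\in\mathcal Q$.

This server carries one packet of each of the $K$ coflows $(v_a,yu,i)$ with $a\le k$ and $u\in Q_a$.

The idea is as follows. A schedule can delay unrelated paths in $\mathrm{poly}(K)$ different ways. Catching $K$ of them at the same moment then takes $2^{\Theta(K\log K)}$ servers, which limits the gap to $g(m)$. Sibling segments become available together, so in a short schedule their relative delays typically take only $\mathrm{poly}(x)$ values, and $2^{O(K\log x)}$ servers suffice. In return, the tree must branch along its whole depth, and this depth must be comparable to the delays that encode the colors of $G$. The tree is small enough only because $G$ needs so few colors.

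### C. Inapproximability Guarantee

**Lemma 2.** There is a constant $C_0$ such that, for $t\ge C_0\log\log N$, the job has at most $x^{O(K)}$ servers and satisfies:

- if $\varphi$ is satisfiable, $\mathrm{OPT}\le3kL$;
- otherwise, $\mathrm{OPT}\ge KkL/8$.

**Theorem 2.** Consider minimizing the completion time of one rooted-tree job with unit flows and $\mu\le m$.

(a) There is $c>0$ such that a quasi-polynomial algorithm with ratio $c\log m/(\log\log\log m)^3$ would solve 3SAT in time $2^{N^{o(1)}}$, contradicting ETH.

(b) A quasi-polynomial algorithm with ratio $O(g(m))$ would solve 3SAT in quasi-polynomial time.

If the scheduling algorithm is randomized and its ratio holds in expectation, the resulting 3SAT algorithm is randomized.

The proofs are in Section VII-A.

## V. Scheduling Multiple Rooted Tree Jobs

### A. Pieces and Plans

Fix an integer $\kappa$ with $4\le\kappa\le m$. We describe the algorithm for fan-out jobs. Fan-in jobs are handled by time reversal and run afterwards.

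Let $W(c)$ be the number of packets in the subtree of a coflow $c$ of job $j$, so $W(c)\le m\Delta_j$. Call $c$ *heavy* if $W(c)\ge\Delta_j$, and give it the class $\lfloor\log_\kappa(W(c)/\Delta_j)\rfloor$. A *heavy piece* is a connected component of heavy coflows of one class. A *light piece* is a maximal subtree of the remaining coflows.

The leaves of a heavy piece have disjoint subtrees, so there are fewer than $\kappa$ of them. A path from the root meets at most $\ell=\lfloor\log_\kappa m\rfloor+2$ pieces.

A *dyadic interval* has the form $(a2^i,(a+1)2^i]$ with integers $a,i\ge0$. A *plan* for a heavy piece $P$ assigns a dyadic interval $I_c$ to each $c\in P$ so that:

1. if $c\prec c'$, then $I_c$ lies before $I_{c'}$;
2. for each dyadic $I$, the coflows with $I_c\subseteq I$ have aggregate size at most $7|I|$.

Working from the bottom up, define
$$\tau(P)=\min_{\text{plans}}\ \max_{c\in P}\big(\max I_c+\mathrm{tail}(c)\big).$$
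Here $\mathrm{tail}(c)$ is the largest $\tau(P')$ over heavy pieces $P'$ hanging from $c$, or zero if there is none. Let $T_j^*$ be the value of $\tau$ on the root piece of job $j$.

### B. The Algorithm

**Algorithm 1 (Plan, Delay and Merge).**

1. Compute an optimal plan for each heavy piece.
2. Stretch the plans by a factor 14. Schedule each heavy piece in isolation, keeping each coflow inside its stretched interval. Schedule each light piece one flow at a time, in topological order.
3. Give each piece an independent uniform delay in $\{0,\dots,\lceil\Delta/\ell\rceil-1\}$. Count it from the end of the stretched interval of the parent coflow, or from time zero for a root piece.
4. Superimpose the schedules. Let $\alpha_s$ be the largest load of a port in slot $s$, and replace that slot by $\alpha_s$ slots using Fact 1.

### C. Performance Guarantee

**Theorem 3.** On rooted-tree jobs, Algorithm 1 runs in time $\mu^{O(\kappa)}$ times a polynomial. Its expected makespan is
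$$O\!\left(\frac{\log m}{\log\log\kappa}\right)\cdot\min\{\mathrm{OPT},\ \Delta+\kappa T\}.$$
The same expected ratio and running time can be achieved for total weighted completion time with release times.

Taking $\kappa=4$ gives ratio $O(\log m)$ in polynomial time. Taking $\kappa=\lceil\log m\rceil$ gives $O(\log m/\log\log\log m)$ in quasi-polynomial time. The proof is in Section VII-B.

## VI. Discussion on Approximation Results

The makespan analyses in [1] compare with $\Delta+T$, and [1, Lemma 2] shows the limits of this comparison for general acyclic graphs. For trees we can determine the limit up to a constant. In particular, the ratio $o(\log m)$ in Theorem 3 requires a stronger lower bound, such as $T_j^*$.

**Theorem 4.** Over rooted-tree instances with $m$ servers, the supremum of $\mathrm{OPT}/(\Delta+T)$ is $\Theta(\log m)$. The lower bound holds for one binary tree with unit flows.

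*Proof.* The upper bound is Theorem 3 with $\kappa=4$.

For the lower bound, let $K=2^R$ be large and take a complete binary fan-out tree with $K$ levels. Each coflow has a packet on a private server. For every set of $K$ coflows contained in a connected subgraph with at most $41K$ edges, add a server carrying one packet of each. Then $\Delta=T=K$. There are $2^{O(K)}$ such subgraphs and sets, so $m=2^{O(K)}$. Other values of $m$ are reached by adding idle servers.

Consider a schedule of makespan $\theta K$, and let $d_r=1+5r(r+1)$. Choose one of the last $K/2$ levels uniformly, and a uniform coflow on it. Its completion time exceeds that of its $d_r$-th ancestor by at most $2d_r\theta$ in expectation. Call the coflow *good* if this difference is at most $2^{r+3}d_r\theta$ for all $r=0,\dots,R$. By Markov's inequality, at least half the coflows of some level are good. Fix that level, and cut time into *cells* of length $8\theta$.

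Put $e_0=1$ and $e_r=2(e_{r-1}+10r)$, so that $e_R\le41K$. Call a node $d_r$ levels above the fixed level *$r$-rich* if at most $e_r$ edges connect it to $2^r$ good descendants on the fixed level that complete in one cell. At least half the nodes at height $d_0$ are $0$-rich.

The good descendants of a node at height $d_r$ complete in at most $2^rd_r+1$ cells. The node has $2^{10r}$ descendants at height $d_{r-1}$. If more than $2^rd_r+1$ of them are $(r-1)$-rich, two use the same cell, and the node is $r$-rich. Hence the fraction of rich nodes falls by at most $(2^rd_r+1)2^{-10r}$ in step $r$. These losses sum to less than $1/2$, so an $R$-rich node exists.

Its $K$ good descendants share a server. They complete in one cell, each within $8\theta$ of its parent. That server therefore sends $K$ packets in an interval of length $16\theta$. It follows that $\mathrm{OPT}\ge K^2/16$. ∎

## VII. Proofs of Main Results

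### A. Proofs Related to the Hardness

*Proof of Lemma 1.* Choose $q_0$ so large that the density in Fact 3 is at most $\delta=1/(32q_0^6)$, and reduce $\varphi$ to a graph $(V_0,E_0)$ as in that fact. Let $r=2\log x$ and $q=q_0^r$. The vertices of $H$ are the words in $V_0^r$, and two words are adjacent if they are adjacent in some position. Since $x\ge\log^2N$, there are at most $2^x$ vertices. If $\varphi$ is satisfiable, we color position by position.

Suppose $\varphi$ is unsatisfiable and $S$ has density at least $q^{-3}$. We first grow a clique in $S$, and then show that it has a short description.

*Splits and boosts.* For a word $y$, let $\sigma(y)$ be the density of $S$ among its extensions. Suppose $y$ is shorter than $r$ and $\sigma(y)>0$. Call a letter $u$ *safe* if $\sigma(yu)\ge\sigma(y)/2$.

Say that $y$ *splits* if the safe letters have density at least $2\delta$. A maximal matching among them then has at least $\delta|V_0|/2$ edges. So at least a $\delta/\Delta_0$ fraction of $E_0$ joins two safe letters.

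If $y$ does not split, call $u$ a *boost* if $\sigma(yu)\ge\sigma(y)/(8\delta)$. Unsafe letters account for at most half of the members of $S$ extending $y$. Safe letters that are not boosts account for at most a quarter. So boosts account for at least a quarter.

A word built from $a$ safe letters at splits and $b$ boosts satisfies
$$1\ge\sigma\ge q^{-3}2^{-a}(2q_0^3)^{2b}.$$
Hence $b\le r/2$ and $\sigma\ge q^{-3}2^{-r}$. If $a<r/2$, every sequence of further boosts therefore ends at a word that splits. These final words account for at least a $4^{-r}$ fraction of the members of $S$ extending the starting word.

*Growing the clique.* Let $y$ be such a word with $a<r/2$, and let $\Omega=V_0^r\times E_0$. Call $(z,e)\in\Omega$ *useful* for $y$ if some prefix of $z$, possibly empty, extends $y$ by boosts to a splitting word for which both ends of $e$ are safe. Useful pairs have density at least
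$$\eta=4^{-r}q^{-3}2^{-r}\delta/\Delta_0=x^{-O(1)}.$$

Start with the empty word. In each of $r/2$ rounds, replace every current word by the two extensions given by a useful pair. In one last round, complete each word to a member of $S$ using a prefix of some $z$. The pairs that permit this also have density at least $\eta$. We obtain a clique of size $2^{r/2}=x$ in $S$.

*The list.* We use two-point sampling [23]. Embed $\Omega$ in $\mathbb Z_P$ for a prime $P\le2|\Omega|$, and put $J=\min\{P,\lceil4x/\eta\rceil\}$. Any $x$ subsets of $\Omega$ of density at least $\eta$ are all met by some $J$-term arithmetic progression. This is clear if $J=P$. Otherwise the terms of a random progression are pairwise independent, and by Chebyshev's inequality it misses a given set with probability at most $1/(2x)$.

The clique can thus be specified by one progression per round, together with a term and a prefix length for each word. The number of specifications is at most
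$$P^{r+2}\big(J(r+1)\big)^{2x}=x^{O(x)},$$
because $\log P=O(r\log N)$. Let $\mathcal Q$ consist of all $x$-cliques produced by such specifications. ∎

*Proof of Lemma 2.* Both graphs have at most $2^x$ vertices. There are therefore $2^{O(K)}$ coflows and at most $2^{O(K)}|\mathcal Q|^k\le x^{O(K)}$ shared servers. Also $L\le(\lambda\log N)^{O(1)}$, so a large $C_0$ ensures $4kL\le2^t$.

*Satisfiable case.* Take proper colorings $\chi_G$ with values in $\{0,\dots,xk-1\}$ and $\chi_H$ with values in $\{0,\dots,q-1\}$. Run the root in slot 1. If $y$ has length $j$ and last letter $u$, run all of $(v,y,i)$ in slot
$$1+q\chi_G(v)+\chi_H(u)+2L(j-1)+i .$$
Precedence holds because $q\le L$. The coflows on a shared server have equal $j$ and $i$ but distinct pairs of colors, so they use distinct slots. The last slot is at most $3kL$.

*Unsatisfiable case.* Consider a schedule of makespan $\theta kL$. The *duration* of a coflow or segment is its completion time minus that of its parent coflow. Call a coflow *good* if its duration is at most $4\theta$ and its segment has duration at most $4L\theta$. On each root-to-leaf path, at least half of the $kL$ non-root coflows are good.

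By averaging over paths, there are $y$ and $i$ such that $(v,yu,i)$ is good for at least half of the pairs $(v,u)$. For at least a quarter of the vertices $v$, at least a quarter of the letters $u$ then give good coflows. Fix such a $v$, and cut time into cells of length $4\theta$.

The segments $(v,yu)$ have a common parent. Their good coflows therefore complete within an interval of length $4L\theta$, which meets at most $L+1$ cells. One cell receives a set of letters of density at least $1/(8L)\ge q^{-3}$. This set contains a clique $Q_v\in\mathcal Q$.

There are at most $kL$ cells in all. Hence a set of vertices $v$ of density at least $1/(4kL)\ge2^{-t}$ selects the same cell, and this set contains a $k$-clique. Together with $y$, $i$ and the cliques $Q_v$, it defines a shared server. All $K$ coflows on that server complete in one cell and have duration at most $4\theta$. Thus $K\le8\theta$. ∎

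*Proof of Theorem 2.* Add idle servers so that $m=x^{c_1K}$ for a constant $c_1$. The job is built in time $m^{O(1)}$, and the private servers ensure $\mu\le m$. By Lemma 2, any ratio below
$$\frac K{24}=\frac{\log m}{24c_1\log x}$$
decides $\varphi$. An expected ratio below half of this does so with one-sided error, by Markov's inequality.

For (a), take $t=\lceil\sqrt{\log N}\rceil$. Then $\log x=O(\log^3t)$ and $\log\log m=\Theta(t)$, so the gap is $\Omega(\log m/(\log\log\log m)^3)$. Time quasi-polynomial in $m$ is $2^{2^{O(t)}}=2^{N^{o(1)}}$.

For (b), take $t=\lceil C\log\log N\rceil$ with a constant $C\ge C_0$. Then $m$ is quasi-polynomial in $N$. For large $N$ we have $\log x\le3\log\log N$ and $\log\log m\ge t/3$. The gap is at least $Cg(m)/(216c_1)$, and $C$ is arbitrary. ∎

### B. Proofs Related to the Algorithm

**Lemma 3.** $T_j^*$ is at most the optimal makespan of job $j$ alone, and at most $\kappa T_j$.

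*Proof.* Take any schedule of the heavy coflows that respects precedence, and respects port capacities within each piece. For a heavy piece $P$, let $s_P$ be the completion time of its parent coflow, or zero for the root piece. Let $f_P$ be the last completion time in or below $P$. We show from the bottom up that $\tau(P)\le f_P-s_P$.

Measure time from $s_P$. Let $I_c$ be a longest dyadic interval inside the window from the start of $c$ to its completion. This window is shorter than $4|I_c|$. The windows of all coflows with $I_c\subseteq I$ therefore lie in one interval of length $7|I|$, so we have a plan. Moreover, $\max I_c\le C_c-s_P$, and $\mathrm{tail}(c)\le f_P-C_c$ by induction. This proves the claim.

An optimal schedule now gives the first bound. For the second, ignore conflicts between coflows and run each as early as possible using Fact 1. This takes time $T_j$. Fewer than $\kappa$ coflows of a heavy piece run at once, so expanding each slot into $\kappa$ slots restores the capacities within pieces. ∎

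**Lemma 4.** Steps 1 and 2 can be carried out in time $\mu^{O(\kappa)}$ times a polynomial.

*Proof.* Call $Z\subseteq P$ *convex* if it contains every coflow lying between two of its members. A convex set meets each of the fewer than $\kappa$ root-to-leaf paths of $P$ in an interval. So there are $\mu^{O(\kappa)}$ convex sets.

Let $B(Z,i)$ be the best value of a plan for a convex set $Z$ inside $(0,2^i]$, with $B(\emptyset,i)=-\infty$. It is $+\infty$ if $Z$ has aggregate size above $7\cdot2^i$. Otherwise it is the minimum of
$$\max\Big\{B(Z_1,i-1),\ \ 2^{i-1}+B(Z_2,i-1),\ \ 2^i+\max_{c\in Z_0}\mathrm{tail}(c)\Big\}$$
over partitions of $Z$ into coflows placed in the left half ($Z_1$), in the right half ($Z_2$), or on the whole interval ($Z_0$). No member of $Z_0$ may be comparable to another member of $Z$, and no member of $Z_2$ may precede a member of $Z_1$. For $i=0$ we require $Z=Z_0$. These conditions make all three parts convex. By Lemma 3, it suffices to increase $i$ until $2^i$ exceeds the total number of packets. This gives Step 1.

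For Step 2, build a greedy matching in each slot from the unfinished flows whose stretched intervals contain the slot, giving priority to shorter intervals. Suppose a flow with planned interval $I$ does not finish. Dyadic intervals are nested or disjoint, so in each of its $14|I|$ slots one of its two ports serves a coflow with $I_c\subseteq I$. These ports have at most $14|I|$ such packets, and one remains unsent, a contradiction. The matching changes only when a flow finishes or an interval begins. ∎

*Proof of Theorem 3.* The superimposed schedule respects precedence. Along any path, the delays total at most $\Delta$ and the light piece takes at most $\Delta$ slots. Its length is therefore at most $14\max_jT_j^*+2\Delta$.

Fix a port and a slot, and let $X$ be the load there. Reveal the delays from the top down. Given the earlier delays, a piece with $d$ packets on the port contributes one to $X$ with probability at most $d\ell/\Delta$, and zero otherwise. Hence $\mathbb E z^X\le e^{z\ell}$ for $z\ge1$.

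As in [1], Jensen's inequality gives $z^{\mathbb E\alpha_s}\le2me^{z\ell}$. For $z=\log\kappa$ we have $z\ell\le3\log m$, so
$$\mathbb E\alpha_s=O(\gamma),\qquad\text{where }\gamma=\log m/\log\log\kappa .$$
The expected makespan is thus $O(\gamma)(\Delta+\max_jT_j^*)$, and Lemma 3 gives the stated bound. Step 4 takes polynomial time if each run of identical slots is handled at once.

For weighted completion time we follow the grouping of [1]. Let $d_i^j$ be the load of job $j$ on port $i$. Minimize $\sum_jw_j\tilde C_j$ subject to $\tilde C_j\ge\rho_j+T_j^*$ and
$$\sum_{j\in J}d_i^j\tilde C_j\ge\frac12\Big(\sum_{j\in J}(d_i^j)^2+\big(\sum_{j\in J}d_i^j\big)^2\Big)$$
for all ports $i$ and job sets $J$. The displayed constraints are valid and can be separated in polynomial time [24]. With Lemma 3, the program is a relaxation.

For $b\ge0$, the jobs with $\tilde C_j\in(2^{b-1},2^b]$ have aggregate size at most $2^{b+1}$, and each has $\rho_j+T_j^*\le2^b$. Run Algorithm 1 on these groups in order, starting group $b$ no earlier than time $2^b$. A job of group $b$ then has expected completion time $O(\gamma2^b)=O(\gamma\tilde C_j)$. ∎

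## VIII. Conclusion

Under randomized ETH, the best ratio for rooted-tree jobs in randomized quasi-polynomial time is $\log m/(\log\log\log m)^{\Theta(1)}$, which is asymptotically larger than the ratio for paths. We have not determined the exponent, which lies between 1 and 3. Making $\lambda$ polynomial in $t$ in Theorem 1 would show that it is 1. It also remains open whether the upper bound can be reached in polynomial time.

## Appendix: Graphs with Few Colors or Large Cliques

We prove Theorem 1 in three steps. Part A finds many pairwise nowhere-equal functions in any spread family of low-degree functions. Part B shows that, for an unsatisfiable formula, every dense set of encodings gives such a family. The resulting cliques use only a fraction of the bits of a color, and Part C reuses the remaining bits recursively.

Notation is local to this appendix. Put
$$M=2t+4,\qquad p=2M^2,\qquad D=\lceil3\log M\rceil+2 .$$
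Let $\mathbb F$ be a prime field with $128p^2\le|\mathbb F|\le256p^2$. Let $Y=\mathbb F^{b+1}$, where $b\ge1$ and $|Y|\le2^t$.

### A. Spread Families of Low-Degree Functions

Let $X$ be a product of finite sets. A *subcube of codimension $j$* fixes $j$ coordinates. Let $\mathcal P_j$ be the $\mathbb F$-span of the functions on $X$ that depend on at most $j$ coordinates. Define
$$\mathcal K(X)=\mathcal P_D\times\mathcal P_{2D}^{\,b},$$
and view its elements $f=(f_0,f_1,\dots,f_b)$ as functions from $X$ to $Y$.

We will use the following *isolation property*: among any $s$ points, some subcube of codimension at most $\log s$ contains exactly one. To find it, repeatedly fix a nonconstant coordinate to its rarest occurring value. Isolating and removing points one at a time gives a triangular system. Hence a uniform $f\in\mathcal K(X)$ has independent uniform values at any $2^D\ge pM$ points.

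For a linear map $\chi=(\chi_1,\dots,\chi_b):\mathcal P_{2D}\to\mathbb F^b$, define a space of functionals on $\mathcal P_D$ by
$$U_\chi=\mathrm{span}\{\,h\mapsto\chi_i(eh)\ :\ i\le b,\ e\in\mathcal P_D\}.$$
Write $\mathrm{ev}_a$ for evaluation at a point $a$.

**Lemma 5.** If $d=\dim U_\chi\le M$, then $\chi=\sum_{a\in A}c_a\,\mathrm{ev}_a$ for a set $A\subseteq X$ with $|A|\le d$ and nonzero vectors $c_a\in\mathbb F^b$.

*Proof.* We use induction on $d$. Products of two members of $\mathcal P_D$ span $\mathcal P_{2D}$, so $d=0$ implies $\chi=0$. Let $d\ge1$. Call a subcube *alive* if it contains a *witness*: a subcube $C'$ of codimension at most $2D$ with $\chi(1_{C'})\ne0$. In particular, $X$ is alive.

First, an alive subcube $C$ of codimension $c$ has a witness with at most $2\log d+1$ further conditions. Take a witness $C'$ with the least number $u$ of further conditions, and choose $i$ with $\chi_i(1_{C'})\ne0$. Split the conditions of $C$ into groups of sizes $\lceil c/2\rceil$ and $\lfloor c/2\rfloor$. For a set $I$ of $\lfloor u/2\rfloor$ further conditions, let $e_I$ indicate the first group together with $I$. Let $h_I$ indicate the second group together with the other further conditions. Both lie in $\mathcal P_D$. By minimality, $\chi_i(e_Ih_{I'})\ne0$ exactly when $I=I'$. Hence
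$$d\ge\binom u{\lfloor u/2\rfloor}\ge2^{\lfloor u/2\rfloor}.$$

Consequently, disjoint alive subcubes of codimension at most $\log d+1$ have disjoint witnesses of codimension at most $D$. These give independent members of $U_\chi$, so there are at most $d$ such subcubes.

It follows that some alive $C$ of codimension at most $\log d$ does not yield two alive subcubes when any one further coordinate is fixed. Otherwise repeated splitting would give $2^{\lfloor\log d\rfloor+1}>d$ disjoint alive subcubes. Splitting a witness of codimension at most $D$ shows that each coordinate has a value that keeps $C$ alive. That value is therefore unique. Let $a\in C$ be the point formed by these values.

Now $\chi$ vanishes on every subcube of $C$ of codimension at most $2D$ that misses $a$. By additivity, it equals $\chi(1_C)$ on every such subcube that contains $a$. Thus $\chi(1_C)\ne0$, and
$$\chi(1_Ch)=h(a)\chi(1_C)\qquad\text{for all }h\in\mathcal P_D .$$
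In particular $\mathrm{ev}_a\in U_\chi$. For $\chi'=\chi-\chi(1_C)\mathrm{ev}_a$ we get $U_{\chi'}\subseteq U_\chi$. Every member of $U_{\chi'}$ vanishes at $1_C$, while $\mathrm{ev}_a$ does not. The dimension has dropped, and induction applies. ∎

The next two lemmas are crude forms of results in [18], proved by the same strategy. We include proofs because we need them under limited independence.

**Lemma 6.** Let $y$ have finitely many independent coordinates. For each set $A$ of coordinates, let $F_A(y_A)$ take values in a Euclidean space and have mean zero in each coordinate of $A$. With $\rho=1/(2p)$,
$$\mathbb E\Big\|\sum_A\rho^{|A|}F_A\Big\|^p\le\sum_B\mathbb E_{y_B}\Big(\sum_{A\supseteq B}\mathbb E_{y_{A\setminus B}}\|F_A\|^2\Big)^{p/2}.$$

*Proof.* Let $a$ be a vector and $Z$ a random vector of mean zero. In the Taylor expansion of $\|a+\rho Z\|^p$, the linear term has mean zero. The remainder is at most
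$$\tbinom p2\rho^2\|Z\|^2(\|a\|+\rho\|Z\|)^{p-2}\le\|a\|^{p-2}\|Z\|^2+\|Z\|^p .$$
Therefore
$$\mathbb E\|a+\rho Z\|^p\le(\|a\|^2+\mathbb E\|Z\|^2)^{p/2}+\mathbb E\|Z\|^p.$$

Apply this to the first coordinate, with $a$ the sum of the terms that do not involve it. Then use induction on the remaining coordinates. The first summand is the $p$-th power of the norm of the pair $(a,Z)$, with $Z$ viewed as an $L^2$ function of $y_1$, and it gives the terms with $1\notin B$. The second summand, for each fixed $y_1$, gives the terms with $1\in B$. ∎

A *pattern* is a condition $f|_A=y$. A nonnegative measure $\nu$ on $Y^X$ is *$d$-spread* if each pattern with $|A|\le d$ has mass at most $(16/|Y|)^{|A|}$. In particular, its total mass is at most one. Let $W_d(\nu)$ be the sum of $|\int\xi\,d\nu|^2$ over the characters $\xi$ of $Y^X$ that are nontrivial at exactly $d$ points.

**Lemma 7.** Let $X$ be any finite set, and let $\mathcal U$ be a distribution on $Y^X$ whose values at any $pM$ or fewer points are independent and uniform. If $d\le M$, $\nu$ is $d$-spread, and $\nu\le2^p|Y|^{-d}\mathcal U$, then $W_d(\nu)\le(8p)^{2d}$.

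*Proof.* We use induction on $d$, the case $d=0$ being clear. For $|A|=d$, put
$$F_A(y)=\int\prod_{a\in A}\big(|Y|\,1[f(a)=y_a]-1\big)\,d\nu(f),\qquad F=\sum_{|A|=d}F_A .$$
With $y$ uniform, $W:=W_d(\nu)=\sum_A\mathbb EF_A^2=\int F\,d\nu$. Hölder's inequality and limited independence give $W\le2(\mathbb EF^p)^{1/p}$.

Let $V_B(y_B)=\sum_{A\supseteq B}\mathbb E_{y_{A\setminus B}}F_A^2$. Then $V_\emptyset=W$ and $\sum_B\mathbb EV_B=2^dW$.

For $1\le|B|\le d$, expand the factors of $F_A$ indexed by $B$. The term of $B'\subseteq B$ is $\pm16^{|B'|}$ times the function $F_{A\setminus B}$ of the measure
$$(|Y|/16)^{|B'|}\,1[f|_{B'}=y_{B'}]\,\nu ,$$
projected to $X\setminus B$. This measure satisfies the hypotheses for $d-|B|$. Induction and the triangle inequality give
$$\sqrt{V_B}\le17^{|B|}(8p)^{d-|B|}\le(8p)^d.$$

If $W>(8p)^{2d}$, then every $V_B\le W$, and Lemma 6 gives $\mathbb EF^p\le(2p)^{dp}2^dW^{p/2}$. Hence $\sqrt W\le2(4p)^d\le(8p)^d$, a contradiction. ∎

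**Lemma 8.** Let $\mathcal U$ be uniform on $\mathcal K(X)$. Suppose $\nu\le2^M\mathcal U$ is $M$-spread and has mass at least $1/4$. Then its support contains at least $|\mathbb F|^b/48$ functions, no two of which agree at any point.

*Proof.* For $e\in\mathcal P_D^{\,b}$, define
$$\Phi_e(f)=(f_i+e_if_0)_{i=1}^b\in\mathcal P_{2D}^{\,b}.$$
Let $\nu_e$ be the density, relative to the uniform distribution, of the image of $\nu$ under $\Phi_e$.

Index characters by linear functionals. The functional $\sum_i\chi_i$ on $\mathcal P_{2D}^{\,b}$ pulls back to the functional $(\psi,\chi)$ on $\mathcal K(X)$, where $\psi(f_0)=\sum_i\chi_i(e_if_0)$. For uniform $e$, this $\psi$ is uniform in $U_\chi$. By Parseval's identity,
$$\mathbb E_e\|\nu_e\|_2^2=\sum_\chi|\mathbb F|^{-\dim U_\chi}\sum_{\psi\in U_\chi}|\hat\nu(\psi,\chi)|^2 .$$

All the squared coefficients sum to at most $2^M$. So the terms with $\dim U_\chi>M$ contribute at most one.

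For any other $\chi$, take $A$ from Lemma 5. Then $U_\chi$ lies in the span of the evaluations on $A$. Thus $(\psi,\chi)$ is the restriction of a character of $Y^X$ that is nontrivial exactly on $A$, and $|A|\le\dim U_\chi$. Distinct pairs give distinct characters. Since $2^M\le2^p|Y|^{-M}$, Lemma 7 bounds these terms by
$$\sum_{d\le M}|\mathbb F|^{-d}(8p)^{2d}\le2 .$$

Hence $\|\nu_e\|_2^2\le3$ for some $e$. By Cauchy–Schwarz, the support of $\nu_e$ has density at least $1/48$. Some coset of the constant functions therefore contains at least $|\mathbb F|^b/48$ of its members. Choose a preimage of each in the support of $\nu$. If two preimages agreed at a point, their images would agree there too. But the images differ by a nonzero constant. ∎

### B. Encoding the Formula

Use Fact 2 with $n_0=O(M^2)$ repetitions, so that the game of an unsatisfiable instance has value at most $2^{-2M^2}$.

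A *frame* $\omega$ is a sequence of question pairs $(u_1,v_1),\dots,(u_M,v_M)$, called *blocks*. Let $X_\omega$ be the set of answers to $(u_1,\dots,u_M)$, a product of $n_0M$ sets of size seven. For $\alpha\in\{1,\dots,M\}\subseteq\mathbb F$, the *$\alpha$-view* of the frame is
$$\omega_\alpha=(u_1,\dots,u_{\alpha-1},v_\alpha,u_{\alpha+1},\dots,u_M).$$
Its set of answers $X_{\omega_\alpha}$ depends only on the view, and there is a natural surjection $\pi_\alpha:X_\omega\to X_{\omega_\alpha}$. Given the frame, a point of any of these sets determines answers to $(v_1,\dots,v_M)$. We call these its *shadow*.

Let $\mathcal C_\omega$ be the linear space of polynomials
$$\Psi(z,\cdot)=\sum_{i=0}^{2D}z^i\Psi^{(i)},\qquad\Psi^{(i)}\in\mathcal K(X_\omega),$$
such that, for every $\alpha$, we have $\Psi(\alpha,\cdot)=\Psi_\alpha\circ\pi_\alpha$ for some $\Psi_\alpha\in\mathcal K(X_{\omega_\alpha})$. Let $\Gamma_b$ be the set of pairs $(\omega,\Psi)$ with $\Psi\in\mathcal C_\omega$. A variable always splits the seven answers of its clause into four and three, so $|\mathcal C_\omega|$ does not depend on $\omega$.

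Two members of $\Gamma_b$ *conflict at $\alpha$* if they have the same $\alpha$-view and their functions $\Psi_\alpha$ agree nowhere.

**Lemma 9.** Fix $\omega$, and let $\Psi$ be uniform in $\mathcal C_\omega$.

(a) Each $\Psi_\alpha$ is uniform in $\mathcal K(X_{\omega_\alpha})$.

(b) Let $A_\alpha\subseteq X_{\omega_\alpha}$ have at most $M$ points each, with no shadow occurring for two different indices. Then all the values $\Psi_\alpha(a)$, $a\in A_\alpha$, are independent and uniform.

*Proof.* Let $f\in\mathcal K(X_{\omega_\alpha})$ depend on at most $2D$ coordinates, and let $J$ be the set of blocks other than $\alpha$ that it reads. Its *lift* is
$$(f\circ\pi_\alpha)\prod_{j\in J}\frac{z-j}{\alpha-j}.$$
At $z=\alpha$ the lift gives $f$. At $z=j\in J$ it vanishes. At any other index $j$ it does not read block $j$. So it lies in $\mathcal C_\omega$. Such functions $f$ span $\mathcal K(X_{\omega_\alpha})$, which proves (a).

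For (b), take any nonempty subfamily of the given points. Isolate one of their shadows using at most $2\log M$ coordinates. All points with this shadow belong to one index $\alpha$, and at most $\log M$ further coordinates isolate one of them. The indicator of these conditions on $X_{\omega_\alpha}$ reads at most $D$ coordinates. Multiply it by any vector in $Y$ and lift it. The result has that value at the isolated point and vanishes on the rest of the subfamily. The evaluation map is therefore triangular and onto. ∎

**Lemma 10.** If $\varphi$ is unsatisfiable, every $S\subseteq\Gamma_b$ of density $\sigma\ge2^{-2t}$ contains, for some $\alpha$, at least $|\mathbb F|^b/48$ members that pairwise conflict at $\alpha$.

*Proof.* Draw $(\omega,\Psi)$ uniformly from $S$. For each index $\alpha$ and each $\alpha$-view $\zeta$ that occurs, start with the conditional distribution of $\Psi_\alpha$ given $\omega_\alpha=\zeta$. While some pattern with $1\le|A|\le M$ has mass above $(16/|Y|)^{|A|}$, record it and delete that mass.

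The remaining measure $\nu_\zeta$ is $M$-spread. The deleted masses sum to at most one, so the patterns recorded for $\zeta$ satisfy
$$\sum|Y|^{-|A|}\le1/16.\tag{1}$$
In particular, they mention a list of at most $M2^{tM}$ points. Views that do not occur get no patterns. Say that $(\omega,\Psi)$ is *caught at $\alpha$* if $\Psi_\alpha$ matches a pattern recorded for $\omega_\alpha$.

Now draw $(\omega,\Psi)$ uniformly from all of $\Gamma_b$. Call $\omega$ *bad* if the lists of two of its views contain points with the same shadow.

Fix $\alpha\ne\alpha'$ and all blocks except block $\alpha$. Then $\omega_{\alpha'}$ depends only on $u_\alpha$, and $\omega_\alpha$ only on $v_\alpha$. Two provers can answer these questions with block $\alpha$ of random points from the two lists, and they win whenever the shadows agree. Hence a frame is bad with probability at most
$$M^2(M2^{tM})^2\,2^{-2M^2}\le2^{-M}.$$

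For a frame that is not bad, take a union bound over sets of $M/2$ indices and one recorded pattern for each. By Lemma 9(b) and (1), the probability of being caught at $M/2$ or more indices is at most $2^M16^{-M/2}=2^{-M}$.

Since $\sigma\ge16\cdot2^{-M}$, at most $1/8$ of $S$ is caught at $M/2$ or more indices. So there is an $\alpha$ at which at most $5/8$ of $S$ is caught. At most $1/8$ of $S$ lies in $\alpha$-views within which $S$ has density below $\sigma/8$.

Hence some $\alpha$-view $\zeta$ has density at least $\sigma/8$ and has $\nu_\zeta$ of mass at least $1/4$. By Lemma 9(a), $\nu_\zeta\le(8/\sigma)\mathcal U\le2^M\mathcal U$. Lemma 8 completes the proof. ∎

### C. Reusing the Remaining Colors

*Proof of Theorem 1.* For each $n$ with $|\mathbb F|^n\le2^{t/2}$, we define a graph $G_n$ on a vertex set $V_n$. If $n<2(2D+1)$, it is a single vertex. Otherwise put
$$b+1=\lfloor n/(2D+1)\rfloor,\qquad n'=n-b-1,\qquad V_n=\Gamma_b\times V_{n'}^{\,M}.$$
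Vertices $(\gamma,w_1,\dots,w_M)$ and $(\gamma',w_1',\dots,w_M')$ are adjacent if there is an $\alpha$ such that $w_j=w_j'$ for all $j\ne\alpha$, and either

1. $\gamma$ and $\gamma'$ conflict at $\alpha$, or
2. $\gamma=\gamma'$, and $w_\alpha$ is adjacent to $w_\alpha'$ in $G_{n'}$.

Each step shrinks $n$ by a factor of at most $1-1/(4D+2)$. The recursion therefore has depth $s(n)=O(D\log t)=O(\log^2t)$.

*Colors.* Suppose $\varphi$ is satisfiable. A fixed satisfying assignment gives points $a(\omega)\in X_\omega$ such that $\pi_\alpha(a(\omega))$ depends only on $\omega_\alpha$. We color $G_n$ with $\mathbb F^n$ by induction.

Read the first $(2D+1)(b+1)$ coordinates of $\mathbb F^n$ as a polynomial in $z$ of degree at most $2D$, with coefficients in $Y$. Let $E_\alpha:\mathbb F^n\to Y$ evaluate it at $\alpha$, and fix a bijection $\iota_\alpha:\mathbb F^{n'}\to\ker E_\alpha$. Set
$$\mathrm{col}\big((\omega,\Psi),w_1,\dots,w_M\big)=\Psi(\cdot,a(\omega))+\sum_\alpha\iota_\alpha(\mathrm{col}(w_\alpha)),$$
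where the polynomial is padded with zeros.

Across an edge of the second kind, exactly one summand changes. Across an edge of the first kind, $E_\alpha$ maps the difference of the colors to the value of $\Psi_\alpha-\Psi'_\alpha$ at $\pi_\alpha(a(\omega))$, which is nonzero. The coloring is therefore proper.

*Cliques.* Suppose $\varphi$ is unsatisfiable. We claim that every $S\subseteq V_n$ of density $\sigma\ge(2M)^{s(n)}2^{-2t}$ contains a clique of size at least
$$k_n=|\mathbb F|^{\,n-4D-2}\,(48|\mathbb F|)^{-s(n)} .$$
This is clear when $s(n)=0$.

Otherwise, define an *$\alpha$-fiber* by varying $w_\alpha$ and fixing all other entries. Discard each member of $S$ that lies, for some $\alpha$, in an $\alpha$-fiber where $S$ has density below $\sigma/(2M)$. What remains has density at least $\sigma/2$. So for some $(w_1,\dots,w_M)$, the remaining values of $\gamma$ have density at least $\sigma/2\ge2^{-2t}$ in $\Gamma_b$.

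Lemma 10 gives an $\alpha$ and at least $|\mathbb F|^b/48$ of these values that pairwise conflict at $\alpha$. By induction, the original set $S$ contains a clique of size at least $k_{n'}$ in each of their $\alpha$-fibers. Edges of the first kind join these cliques completely. Their union has size at least $k_{n'}|\mathbb F|^b/48=k_n$, as claimed.

*Parameters.* Take the largest admissible $n$, and let $G=G_n$, $k=\lceil k_n\rceil$ and $s=s(n)$. The quantities $(2M)^s$ and $|\mathbb F|^n/k$ are at most $2^{O(\log^3t)}$. For large $t$, density $2^{-t}$ therefore suffices for a $k$-clique, and $2^{t/3}\le k\le2^{t/2}$.

Finally, $\dim\mathcal P_{2D}\le(7n_0M+1)^{2D}=2^{O(\log^2t)}$. So a member of any $\Gamma_b$ is described by $2^{O(\log^2t)}\log N$ bits. A vertex consists of at most $M^s$ such members. For a suitable $\lambda=2^{O(\log^3t)}$, we thus have $|\mathbb F|^n\le\lambda k$ and $|V_n|\le N^\lambda$, and exhaustive enumeration constructs $G$ in time $N^{O(\lambda)}$. ∎
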